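# Critical stationary states above the phase transition in Minority Games with real market histories and an external bid

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fake market histories, a constant external bid merely shifts the point $\alpha_c$ above which the Minority Game is predictable. We prove that its effect is quite different when histories are real. We consider two strategies per agent, Gaussian look-up tables, decision noise and vanishing learning rate. For every non-zero external bid, however small, and every $\alpha>\alpha_c$, there are stationary states which become critical as the number $N$ of agents diverges. Their predictability vanishes, the market confines itself to $\alpha_cN$ of the $\alpha N$ histories, and the volatility takes its value at the transition. All stationary states are of this kind if $\alpha-\alpha_c$ is small. The same holds at any $\alpha>\alpha_c$ if the recorded histories contain a large but finite amount of noise. The proof does not use the replica method or any ergodicity assumption.

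## 1. Introduction

In the Minority Game (MG) [1], $N$ agents try to take the minority action, using the signs of the last $M$ overall bids. The control parameter is $\alpha=2^M/N$. The game has been solved with replicas [2] and with generating functionals [3] when the true history is replaced by a random, or fake, one [4]. The market is then unpredictable below $\alpha_c\approx0.3374$ and predictable above it. Coordination is best near $\alpha_c$, which is also where extensions of the game show realistic price statistics. This raises the question of what could bring a market to that point. The usual answer lets the population of agents evolve [5].

Real histories were studied by Challet and Marsili [6] and, systematically, by Coolen [7]. In both theories the history frequencies are of order $1/N$, with a non-trivial distribution $\varrho(f)$ after rescaling. They modify the predictable phase quantitatively and leave its boundary in place. The model of [7] includes an external bid $A_e$, but treats it as infinitesimal and disregards its effect on the history strings.

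A finite constant $A_e$ is understood for fake histories, where it lowers $\alpha_c$ and so enlarges the predictable phase [8]. The authors of [9], who treat spherical models, point out that the corresponding real history problem had not been analysed. The closest precedent we know is due to Challet, Marsili and Ottino [8]. They simulated biased games with real histories and $M\le6$, observed a reduced history entropy, and argued that this helps the agents to coordinate.

Here we determine the outcome of this feedback for stationary states at vanishing learning rate, with Gaussian look-up tables and $N\to\infty$. For any $A_e\ne0$ and any $\alpha>\alpha_c$ we find states in which the market abandons histories until its effective value of $\alpha$ is exactly $\alpha_c$. No parameter is tuned and no agent enters or leaves. We also show that there are no other stationary states if $\alpha-\alpha_c$ is small or the history noise is strong. There the predictable phase has been replaced by a critical one.

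Section 2 states the result. The proof then has two parts. Section 3 concerns histories only, and shows that a probability flow on the history graph is incompatible with biased bids screened by a finite susceptibility. Sections 4 and 5 bring in the agents, and show that a nearly critical state must be critical. Section 6 completes the proof by a continuation argument. The Gaussian estimates are derived in the appendix.

## 2. Definitions and result

### 2.1. The game and its stationary states

We use the model of [7], with two strategies per agent and Gaussian table entries, and multiply all bids by $\sqrt2$. There are $p=2^M$ histories $\lambda\in\{-1,1\}^M$. Limits are taken as $M\to\infty$ with $p/N\to\alpha$. The dynamics is

$$A(\ell)=b_{\lambda(\ell)}+\sum_iX_{\lambda(\ell)i}s_i(\ell),\qquad q_i(\ell+1)=q_i(\ell)-\tilde\eta X_{\lambda(\ell)i}A(\ell),$$

$$\lambda(\ell+1)=\big(\operatorname{sgn}[A(\ell)+\tau Z(\ell)],\lambda_1(\ell),\dots,\lambda_{M-1}(\ell)\big).$$

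Here $b_\lambda=h+\omega_\lambda$ and $h=\sqrt2A_e$. The quenched variables $\omega_\lambda\sim\mathcal N(0,1)$ and $X_{\lambda i}\sim\mathcal N(0,1/N)$ are independent. The choices $s_i=\pm1$ are made independently, with means $m_i$ which increase from $-1$ to $1$ with $q_i$, for instance $m_i=\tanh q_i$.

The $Z(\ell)$ are independent standard Gaussians, the 'consistent' history noise of [7]. Strictly real histories correspond to $\tau=0$, and fake ones to $\tau=\infty$. The allowed transitions $\lambda\to\nu$ form the de Bruijn graph, in which each history has two parents and two children.

For fixed $m\in[-1,1]^N$, the bid at history $\lambda$ has mean and variance

$$a_\lambda(m)=b_\lambda+(Xm)_\lambda,\qquad v_\lambda(m)=\sum_iX_{\lambda i}^2(1-m_i^2).$$

Let $e_\lambda(m)$ be the mean of $\operatorname{sgn}[A+\tau Z]$. A distribution $\pi$ of histories is invariant if

$$\pi_\nu=\sum_{\lambda\to\nu}\tfrac12(1+\nu_1e_\lambda)\,\pi_\lambda.\tag{1}$$

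For $\tilde\eta\to0$ the valuations move with the averaged velocity $-\sum_\lambda\pi_\lambda X_{\lambda i}a_\lambda$. At stationarity this vanishes for fickle agents ($|m_i|<1$), and does not oppose $m_i$ for frozen ones. These are the optimality conditions of a convex problem, and we take them as our definition, as in [6].

**Definition.** A *stationary state* is a pair $(m,\pi)$ such that $\pi$ is a probability distribution obeying (1) with $e=e(m)$, and $m$ minimizes $m'\mapsto\sum_\lambda\pi_\lambda a_\lambda(m')^2$ on $[-1,1]^N$.

Its predictability, volatility and persistent correlation are

$$H=\sum_\lambda\pi_\lambda a_\lambda^2,\qquad \sigma^2=H+\sum_\lambda\pi_\lambda v_\lambda,\qquad Q(m)=\frac1N\sum_im_i^2.$$

### 2.2. Critical states

Let $g$ be a standard Gaussian, and let $z>0$ be the unique solution of $\mathbb E(|g|-z)_+=(1+h^2)z$. Put

$$m_*=\max\{-1,\min\{1,g/z\}\},\qquad Q_c=\mathbb Em_*^2,\qquad\alpha_c=\mathbb P(|g|<z).$$

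This $\alpha_c=\alpha_c(h)$ is the fake history transition point of [8]. For uniform $\pi$ and $\alpha>\alpha_c$ one has $\liminf H\ge(\sqrt\alpha-\sqrt{\alpha_c})^2/\alpha>0$, by (8) and (9) below.

We call a sequence of stationary states *critical* if it has the following three properties.

- **(C1)** $H\to0$.
- **(C2)** There are sets $S$ of histories with $\#S/N\to\alpha_c$, $\pi(S)\to1$ and $N^{-1}\sum_{\lambda\in S}a_\lambda^2\to0$. The empirical law of the $a_\lambda$ outside $S$ tends to $\mathcal N(h,1+Q_c)$.
- **(C3)** The empirical law of the $m_i$ tends to the law of $m_*$, and $\sigma^2\to1-Q_c$.

**Theorem 1.** *Let $h\neq0$, $0\le\tau<\infty$ and $\alpha_c(h)<\alpha\le\bar\alpha<\infty$. There is a constant $\varepsilon_0>0$, depending only on $h$ and $\bar\alpha$, such that with probability one:*

*(i) there exists a critical sequence of stationary states;*

*(ii) if $\alpha-\alpha_c\le\varepsilon_0(1+\tau^2)$, every sequence of stationary states is critical.*

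In a critical state, therefore, a finite fraction of the histories would still allow for prediction, but these occur a vanishing fraction of the time. The volatility does not depend on $\alpha$ or $\tau$.

### 2.3. Conventions

By symmetry we take $h>0$. Constants $c,C>0$ depend only on $h$ and $\bar\alpha$, and we put $v_0=(1-Q_c)/2$. For vectors indexed by agents or by histories we use the normalized forms

$$\langle u,v\rangle=N^{-1}\sum u_\lambda v_\lambda,\qquad \|u\|^2=\langle u,u\rangle,\qquad\|u\|_1=N^{-1}\sum|u_\lambda|.$$

Products and functions of vectors are taken entrywise, and $u_S$ is the restriction of $u$ to $S$. Almost surely the operator norm of $X$ and $\sup_m\|a(m)\|$ are at most $C$ for large $N$.

## 3. Probability flows on the history graph

### 3.1. Finite flows carry no net bias

Locally the de Bruijn graph is a butterfly network $\mathcal B_k$. This has levels $j=0,\dots,k$, each with $2^k$ vertices $(\lambda_j,\dots,\lambda_1\,|\,o_1,\dots,o_{k-j})$, where all symbols are signs. A child is obtained by prepending a sign and deleting the last $o$. We call the vertices of level $0$ *inputs*.

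Inserting a fixed word of length $M-k$ at the bar maps $\mathcal B_k$ into the de Bruijn graph. For each $j$, every history lies on level $j$ of exactly one such copy. A copy has distinct vertices unless its word has a period of at most $k$, so all but boundedly many copies do.

A *flow* with currents $w$ is a family of weights $\theta\geq0$ obeying

$$\theta_\nu=\tfrac12\sum_{\mu\to\nu}(\theta_\mu+\nu_1w_\mu),\tag{2}$$

where $\nu_1$ is the newest sign of $\nu$. An *array* is a random flow on $\mathcal B_k$ for every $k$, together with fields $y_\mu$, such that:

- at a uniformly chosen vertex of a level, $(\theta,w,y)$ has a law which depends on neither the level nor $k$;
- $\theta<\infty$ almost surely, and $\mathbb Ew^2<\infty$;
- the $y_\mu$ are independent Gaussians with mean $h$ and a common variance in $[1,2]$.

The flow may depend on the fields in any way. We write $\mathbb E_j$ for the expected average over level $j$.

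**Lemma 2.** *Every array has $\mathbb Ew=0$.*

*Proof.* Choose $\lambda_1,\dots,\lambda_k$ uniformly and independently of the array. Let $\bar\theta_j$ and $\bar w_j$ be the averages over the $o$'s at level $j$. By (2), $\bar\theta_k=\bar\theta_0+T$ with $T=\sum_{j<k}\lambda_{j+1}\bar w_j$. Since $\bar w_j$ involves only $\lambda_1,\dots,\lambda_j$,

$$\mathbb ET^2\le k\,\mathbb Ew^2,\qquad\mathbb E\Big[T\sum_j\lambda_j\Big]=k\,\mathbb Ew.$$

Form $T'$ from the same array and independent signs. Then $T-T'$ is a difference of two variables distributed as $\theta$. So $(T-T')/\sqrt k$ tends to zero in probability as $k\to\infty$. Being bounded in $L^2$, it also tends to zero in $L^{4/3}$. Since $\sum_j\lambda_j/\sqrt k$ is bounded in $L^4$, we get $\mathbb Ew=k^{-1}\mathbb E[(T-T')\sum_j\lambda_j]\to0$. ∎

### 3.2. Finite flows cannot screen a bias

For $V\ge v_0$ define

$$F(a)=\operatorname{Erf}[a/\sqrt{2V}],\qquad\kappa=F'(0),\qquad r(\theta)=\frac\theta{1+\theta},\qquad\Psi(\theta,y)=\theta F\Big(\frac y{1+\theta}\Big).$$

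Thus $\Psi$ is the current at a history whose mean bid has been screened from $y$ to $y/(1+\theta)$. Note that $\kappa\le C/\sqrt V\le C$ and $|F(a)-\kappa a|\le C\kappa^2a^2$.

**Proposition 3.** *If an array has $\rho=\mathbb Er(\theta)>0$, then*

$$D:=\mathbb E|w-\Psi(\theta,y)|\ \ge\ \frac{c\,\kappa\rho}{\log^9(2/\rho)}.$$

If the weight of a vertex were independent of its field, $\Psi$ would have positive mean, and the claim would follow from Lemma 2. The task is to control the dependence. We do so by compressing the inputs to a short description.

*Proof.* **Properties of $\Psi$.** Put $r(\infty)=1$ and $\Psi(\infty,y)=\kappa y$. Then $\Psi$ is odd and $\kappa r(\theta)$-Lipschitz in $y$, and

$$|\Psi(\theta,y)-\Psi(\infty,y)|\le C\kappa(1+y^2)/(1+\theta).\tag{3}$$

For $t>0$, concavity of $F$ gives $\Psi(\theta,t)\ge r(\theta)F(t)$, and $F(t)/\kappa$ increases with $V$. The density of $y$ is larger at $t$ than at $-t$. Hence $\mathbb E\Psi(\theta,y)\ge2c_0\kappa r(\theta)$ for deterministic $\theta\in[0,\infty]$, with $c_0=c_0(h)>0$. Gaussian concentration then gives

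$$\mathbb E\exp\big\{c_0[c_0r(\theta)-\Psi(\theta,y)/\kappa]\big\}\le1.\tag{4}$$

With $a=y/(1+\theta)$ we have $\partial_\theta\Psi=F(a)-r(\theta)aF'(a)\in[-1,1]$. So the two outflows $(\theta\pm\Psi)/2$ are non-decreasing in $\theta$ and sum to $\theta$. Such maps are $\ell^1$-contractions, as in [10].

Call a flow *ideal* if $w=\Psi(\theta,y)$, and call $|w-\Psi(\theta,y)|$ the *defect* at a vertex. By induction over levels we obtain a comparison principle: the $\ell^1$ distance on level $j$ between a flow and the ideal flow with the same inputs is at most the total defect on earlier levels. The same holds within any vertex set that contains the parents of its members.

Now set

$$\Lambda=\lceil\Lambda_0+\log(1/\rho)\rceil,\qquad k=\Lambda^8,\qquad\delta=\Lambda^{-6},\qquad\eta=e^{-2\Lambda},$$

with $\Lambda_0$ a large constant. We assume $D\le\kappa\rho/\Lambda^9$ and derive a contradiction.

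**Step 1: the ideal flow.** Let $\theta'$ be the ideal flow on $\mathcal B_k$ with the inputs of the array. By comparison, $\mathbb E_j|\theta'-\theta|\le\kappa\rho/\Lambda$. With Lemma 2 this gives

$$|\mathbb E_jr(\theta')-\rho|\le C\rho/\Lambda,\qquad|\mathbb E_j\Psi(\theta',y)|\le2\kappa\rho/\Lambda.\tag{5}$$

Write $\theta'_\mu=\sum_\iota\theta_\iota P(\iota,\mu)$, summing over inputs $\iota$. Here $P$ is the product of the splitting ratios $\frac12[1\pm F(a')]$, with $a'=y/(1+\theta')$, along the unique path from $\iota$ to $\mu$. It is zero if there is no path.

Each ratio is at most $\frac12[1+|F(y)|]$, whose $n$-th moment is at most $1/4$ for a constant $n$. Bounding a maximum by the $\ell^n$ norm over the $2^j$ paths gives

$$\mathbb E\max_{\mu\in\text{level }j}P(\iota,\mu)\le2^{-j/n}.\tag{6}$$

**Step 2: rounding.** We round the inputs as follows.

- An input below $\delta$ goes at random to $0$ or $\delta$, independently and preserving its mean. This is Maurey's sampling device [11].
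- An input in $[\delta,4^k]$ is rounded down to the form $\delta(1+\eta)^i$.
- A larger input is replaced by $\infty$.

Let $\hat\theta$ be the ideal flow from the rounded inputs, with value $\infty$ on the infinite inputs and their descendants. Let $G$ be the set of the remaining vertices.

On $G$, let $\theta''$ be the rounded inputs propagated linearly by $P$. This is a flow with currents $w''=\theta''F(a')$. It has the form $\theta''=\theta'-Y'+Y$. Here $Y'\in[0,\eta\theta']$ is determined by the array, while $Y$ comes from the random rounding and has conditional mean zero.

The rounding variance of an input is at most $\min\{2\delta r(\theta),1\}$. The $P(\iota,\cdot)$ sum to one on each level, so (6) gives

$$V_j:=\mathbb E_j[Y^21_G]\le\min\{2\delta\rho,2^{-j/n}\},\qquad\sum_j\sqrt{V_j}\le C\Lambda\sqrt{\delta\rho}.$$

The defect of $\theta''$ is at most

$$\kappa|y|\,r(\theta'')\frac{|\theta''-\theta'|}{1+\theta'}\le\kappa|y|\big(r(\theta'')|Y|+\eta\big).$$

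Where $|y|\le\Lambda$ we use $r(\theta'')\le r(\theta')+|Y|$, Cauchy–Schwarz and (5). The event $|y|>\Lambda$ contributes at most $\kappa\eta$ to the mean, by Cauchy–Schwarz and the Gaussian tail. So the mean defect on level $j$ is at most $C\kappa\Lambda(\sqrt{\rho V_j}+\eta)$. Summed over all levels this is at most $C\kappa\rho/\Lambda$, and by comparison so is $\mathbb E_j[|\hat\theta-\theta''|1_G]$.

On $G$, the conditional mean of $w''$ is within $\eta\kappa|y|$ of $\Psi(\theta',y)$. Since $|r''|\le2$, we also have $\mathbb E_j[(r(\theta'')-r(\theta'))1_G]\ge-\eta-V_j$.

Outside $G$, iterating $\theta'_\nu\ge(\theta'_\mu-\kappa|y_\mu|)/2$ gives $\theta'\ge2^k-\kappa y_{\max}$, where $y_{\max}=\max_{\mathcal B_k}|y|$. By (3), replacing $\theta'$ by $\infty$ there changes the mean current by at most $C\kappa2^{-k}\mathbb E(1+y_{\max})^3\le C\kappa k^{3/2}2^{-k}$. It can only increase $r$.

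Combining these estimates with (5), we find for every $j$

$$\mathbb E_jr(\hat\theta)\ge\rho-C\rho/\Lambda,\qquad\mathbb E_j\Psi(\hat\theta,y)\le C\kappa\rho/\Lambda.\tag{7}$$

**Step 3: counting.** A rounded input has at most $e^{3\Lambda}$ possible non-zero values. Give each of them weight $e^{-5\Lambda}$, and give zero weight $1-e^{-2\Lambda}$. Let $\mathsf p$ be the resulting product sub-probability on input vectors. The expected fraction of non-zero entries in the rounded input vector $I$ is at most $2\rho/\delta$. Hence $\mathbb E\log[1/\mathsf p(I)]\le12\cdot2^k\Lambda^7\rho$.

Put $\Sigma(I)=c_0\sum[c_0r(\hat\theta)-\Psi(\hat\theta,y)/\kappa]$, summed over the levels $j<k$. For a *deterministic* input vector, the ideal flow on a level depends only on fields on earlier levels. So (4) gives $\mathbb Ee^{\Sigma}\le1$ for each such vector.

Summing over all vectors shows that the random one obeys $\mathbb E[\mathsf p(I)e^{\Sigma(I)}]\le1$. Jensen's inequality and (7) now give

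$$c_0k\rho\,(c_0-C/\Lambda)\le12\Lambda^7\rho.$$

Since $k=\Lambda^8$, this is false for large $\Lambda_0$. ∎

The case $D=0$ already bears on the theory of [7]. With an external bid its ergodic solution would read $a_\lambda=y_\lambda/(1+\chi f_\lambda)$, with independent Gaussian $y_\lambda$ and $f_\lambda=p\pi_\lambda$. For $h\ne0$ and $0<\chi<\infty$, Proposition 3 forces $\varrho(f)=\delta(f)$, whatever the value of $\alpha$.

## 4. Estimates on the disorder

For a law $\nu$ on $[-1,1]$, let $Q(\nu)$ be its second moment and put $R(\nu)=\sqrt{1+h^2+Q(\nu)}$. Let $\Gamma(\nu)$ be the maximum of $\mathbb E[g\mathsf m]$ over couplings with $\mathsf m\sim\nu$. Let $W(\nu)$ be the quadratic Wasserstein distance from $\nu$ to the law $\nu_*$ of $m_*$. For a vector $m$ these symbols refer to its empirical law.

Write $R_c=R(\nu_*)$. Integration by parts and the identity $m_*(g-zm_*)=(|g|-z)_+$ give $\Gamma(\nu_*)=\alpha_c/z=zR_c^2$. Thus $\sqrt{\alpha_c}=zR_c$ and $\Gamma(\nu_*)=\sqrt{\alpha_c}R_c$.

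The $z$-strongly concave function $g\mathsf m-z\mathsf m^2/2$ is maximal on $[-1,1]$ at $m_*$. Taking expectations in the optimal coupling gives

$$\Gamma\le\tfrac z2\big[R^2+R_c^2-\mathbb E(\mathsf m-m_*)^2\big].$$

Also $(R-R_c)^2\le\frac12(\sqrt Q-\sqrt{Q_c})^2\le\frac12\mathbb E(\mathsf m-m_*)^2$. Therefore

$$\sqrt{\alpha_c}\,R(\nu)-\Gamma(\nu)\ge\tfrac z4W(\nu)^2.\tag{8}$$

We call a set of histories *$\delta$-closed* if at most $\delta p$ edges leave it, and a sequence of sets *almost closed* if this holds with $\delta\to0$. Equally many edges enter and leave any set, and together they determine it up to complementation. So for $\delta\le1$ there are at most $2(e/\delta)^{2\delta p}$ such sets. This is why the following estimates hold even for sets which depend on the disorder.

Almost closed sets of every size exist. Order the histories by their number of plus signs. Any *initial segment* then has $O(p/\sqrt M)$ outgoing edges.

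The next three lemmas hold almost surely for large $N$.

**Lemma 4.** *For each $J$ and $\varepsilon>0$ there is $\delta=\delta(J,\varepsilon,h,\bar\alpha)>0$ with the following property. Take any family of at most $J$ disjoint non-empty $\delta$-closed sets $S_j$, and put $\beta_j=\#S_j/N$. For all $m$ and all $t_j\geq0$ with $\sum t_j^2=1$,*

$$\sum_jt_j\|a_{S_j}(m)\|\ge R(m)\sum_jt_j\sqrt{\beta_j}-\Gamma(m)-\varepsilon.\tag{9}$$

*For all $h_j\in\{0,h\}$, all laws $\nu$, and all $u$ supported on $\bigcup S_j$ with $\|u\|=1$,*

$$\sum_j\langle h_j+\omega,u_{S_j}\rangle-\|X^{T}u\|_1\le\sum_j\|u_{S_j}\|\sqrt{\beta_j(1+h_j^2+Q(\nu))}-\Gamma(\nu)+\varepsilon.\tag{10}$$

*Moreover, for each $s\in(0,1)$ there is $c_s=c_s(h)>0$ such that every $u$ with $\|u\|=1$ and at least $sp$ zero entries obeys*

$$\langle b,u\rangle-\|X^Tu\|_1\le R_c\big[(1-c_s)\sqrt\alpha-\sqrt{\alpha_c}\big].\tag{11}$$

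In particular, let $S$ be almost closed with $\#S/N\to\beta$. Taking $\nu=\nu_*$ in (10) shows that unit vectors $u$ supported on $S$ obey

$$\min_m\langle u,a(m)\rangle=\langle b,u\rangle-\|X^Tu\|_1\le R_c(\sqrt\beta-\sqrt{\alpha_c})+o(1).\tag{12}$$

If $\beta<\alpha_c$, the separation theorem therefore provides an $m$ with $a_S(m)=0$.

Next, for a set $S$ and an integer $1\le n\le N$, let $K=\{m\in[-1,1]^N:\|a_S(m)\|\le1/n\}$. If $K\neq\emptyset$, let $m^0$ be its point of least norm and put

$$y=a_{S^c}(m^0),\qquad d=\max_{m\in K}\|m-m^0\|,\qquad\gamma=\mathbb E_{\mathbf g}\max_{m\in K}\langle\mathbf g,m-m^0\rangle,$$

with $\mathbf g$ a standard Gaussian vector. For $v$ supported on $S^c$ and $0<s\le2\bar\alpha$, define

$$\Phi(v)=\max_{m\in K}\langle v,y-a(m)\rangle,\qquad L_s=\sqrt{\log(e+1/s)},\qquad[v]_s=L_s\big(\sqrt s\,\|v\|+\|v\|_1\big).$$

**Lemma 5.** *The following hold along every sequence $(S,n)$ with $S$ almost closed, $K\ne\emptyset$ and $\liminf\#S^c/p>0$.*

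*(a) For each fixed $s$, large $N$ and all $v$,*

$$\big|\Phi(v)-\gamma\|v\|\big|\le Cd\,[v]_s,\qquad|\langle v,y\rangle|\le C[v]_s.$$

*(b) For each $k$, the values of $y$ on a uniformly chosen copy of $\mathcal B_k$ inside $S^c$ are asymptotically independent with law $\mathcal N(h,1+Q(m^0))$.*

*(c) If $B\subset S^c$ is almost closed, then $\|y_B\|^2\ge\#B/N-o(1)$.*

**Lemma 6.** *We have $\max|X_{\lambda i}|\to0$. For each $\varepsilon>0$, the number of $\lambda$ with $|v_\lambda(m)-1+Q(m)|>\varepsilon$ is bounded uniformly in $m$ and $N$. If $1-Q(m)\ge v_0$, then $\min_\lambda v_\lambda(m)\ge c$.*

From now on we fix a realization of the disorder for which these lemmas hold, and pass to subsequences without comment.

## 5. Nearly critical states are critical

The continuation argument requires slightly more general weights than $\pi$. We call a sequence $(m,\theta)$, with $\theta\in[0,\infty)^p$, *admissible with variance $V\ge v_0$* if:

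- **(A1)** $m$ minimizes $\sum_\lambda\theta_\lambda a_\lambda(\cdot)^2$, and $u=\theta a(m)$ has $\|u\|=1$;
- **(A2)** $\theta$ obeys (1) at all but $o(p)$ histories, for some $e_\lambda\in[-1,1]$ with $\|e-F(a(m))\|_1\to0$.

We abbreviate $a=a(m)$, and measure the distance from criticality by $\Delta_N=\langle u,a\rangle\in[0,C]$. The optimality conditions in (A1) state that

$$\Delta_N=\min_{m'}\langle u,a(m')\rangle=\langle b,u\rangle-\|X^Tu\|_1.\tag{13}$$

**Proposition 7.** *There is $\delta_0=\delta_0(h,\bar\alpha)>0$ such that any admissible sequence with $\Delta_N\to\Delta\le\delta_0V$ has $\Delta=0$ and $W(m)\to0$. It also satisfies (C1) and (C2) with $\pi=\theta/\sum_\lambda\theta_\lambda$.*

The proof occupies this section.

### 5.1. The set of diverging weights

Let the empirical law of $\theta$ converge on $[0,\infty]$, with mass $\beta/\alpha$ at infinity. Choose integers $n\le N$, diverging so slowly that both $\{\theta>n\}$ and $\{\theta>n^2\}$ have $\beta N+o(N)$ elements. Put $S=\{\theta>n\}$. Then $\theta$ is tight on $S^c$. Also $\|a_S\|\le1/n$, so $m\in K$.

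By (A2), all but $o(p)$ edges starting in $S$ have $|e_\lambda|\le1/2$ and end at a history with $\theta\ge n/4$. Only $o(p)$ such histories lie outside $S$. Hence $S$ is almost closed.

Apply (8) and (9) to $S$ and any $m'\in K$. This shows that

$$x:=\alpha_c-\beta\ge0,\qquad W(m')^2\le Cx+o(1).$$

Since $K$ is convex, $\|m'-m^0\|^2\le Q(m')-Q(m^0)$. Together with $|Q-Q_c|\le2W$, this gives

$$d\le Cx^{1/4}+o(1).\tag{14}$$

All but $o(p)$ copies of $\mathcal B_k$ lie inside $S$ or inside $S^c$, and $\#S^c/N\to\alpha-\beta>0$. Record $(\theta,a,y)$ on a uniformly chosen copy inside $S^c$. These variables are tight, so their laws converge for all $k$ along a diagonal subsequence. By (A2) and Lemma 5(b) the limit is an array, with $w=\theta F(a)$. Its currents are square integrable because $|w|\le\kappa|\theta a|$ and $\|u\|=1$.

Lemma 2 gives $|\mathbb E\theta a|\le C\kappa\,\mathbb E\theta a^2$. Since $u$ is uniformly integrable, Fatou's lemma yields

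$$\limsup|\langle1,u_{S^c}\rangle|\le C\kappa\Delta\le C\sqrt{\Delta/V}.\tag{15}$$

### 5.2. Small $\Delta/V$ implies small $x$

We first show that $\theta$ varies slowly along edges. Put $\psi=\exp(-\theta/2)$. For $\theta\ge0$ and $|t|\le1$,

$$|\exp(-\theta(1+t)/2)-\exp(-\theta/2)|\le2\min\{\theta,1\}|t|.$$

Let $\lambda,\lambda'$ be the parents of $\nu$. By (A2) and Cauchy–Schwarz, the average over $\nu$ of $|\psi_\nu^2-\psi_\lambda\psi_{\lambda'}|$ is at most $C\sqrt{\Delta/V}+o(1)$.

Since every history has two children, the average of $(\psi_\lambda-\psi_{\lambda'})^2$ is twice that of $\psi_\nu^2-\psi_\lambda\psi_{\lambda'}$. It follows that

$$\frac1p\sum_{\lambda\to\nu}|\exp(-\theta_\lambda)-\exp(-\theta_\nu)|\le C(\Delta/V)^{1/4}+o(1).\tag{16}$$

Fix $\varepsilon>0$. The sum in (16) equals the integral, against $\exp(-t)\,dt$, of the number of edges which cross the level $\theta=t$. We can therefore pick thresholds from fixed short intervals so that their superlevel sets are $(C_\varepsilon(\Delta/V)^{1/4}+o(1))$-closed. We take the first threshold below $\varepsilon$, the last above $1/\varepsilon$, and successive ratios at most $1+\varepsilon$. Their number depends only on $\varepsilon$.

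These thresholds and $n$ partition the histories into sets $S_j$, one of which is $S$. We discard empty sets. If $\Delta/V$ is small enough in terms of $\varepsilon$, Lemma 4 applies to this partition and the bound in (15) is at most $\varepsilon$.

On the lowest set $\|u_{S_j}\|\le C\varepsilon$, and above the last threshold $\|a_{S_j}\|\le\varepsilon$. On the other sets $\|u_{S_j}\|\|a_{S_j}\|\le(1+\varepsilon)\langle u_{S_j},a\rangle$. Put

$$B_0=\|u_S\|\sqrt{\#S/N},\qquad B_1=\sum_{S_j\neq S}\|u_{S_j}\|\sqrt{\beta_j}.$$

Use (9) with $t_j=\|u_{S_j}\|$. Use (10) with $\nu$ the empirical law of $m$, and with $h_j=h$ on $S$ and $h_j=0$ elsewhere. By (13) and (15), removing the bias outside $S$ costs only $C\varepsilon$. For large $N$ we obtain

$$(B_0+B_1)R(m)-C\varepsilon\ \le\ \Delta+\Gamma(m)\ \le\ B_0R(m)+B_1\sqrt{1+Q(m)}+C\varepsilon.$$

Because $h\ne0$, this forces $B_1\le C\varepsilon$. Finally use (10) with $\nu=\nu_*$ and all $h_j=h$:

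$$0\le\Delta\le R_c(\sqrt\beta-\sqrt{\alpha_c})+C\varepsilon.$$

Thus $x\le C\varepsilon$ whenever $\Delta/V$ is small enough in terms of $\varepsilon$, $h$ and $\bar\alpha$. In particular, $\Delta=0$ implies $x=0$.

### 5.3. Small $x$ implies $\Delta=0$

Suppose that $\Delta>0$ and $x\le x_0$, where $x_0(h,\bar\alpha)$ is small. We shall show that the bids outside $S$ have nearly the screened form, which Proposition 3 forbids.

All vectors below are restricted to $S^c$. Put $\xi=y-a$. For $m'\in K$, the set $S$ contributes at most $1/n$ in absolute value to the inner product in (13). Hence

$$\langle u,a\rangle\to\Delta,\qquad\langle u,\xi\rangle\ge\Phi(u)-2/n,\qquad\langle v,\xi\rangle\le\Phi(v)\ \text{ for all }v.\tag{17}$$

**The case $x=0$.** By (14), $\|\xi\|\to0$, so the array has $a=y$. Lemma 5(a) gives $\Delta\le C\liminf[u]_s$ for every $s$. Thus $\|u\|_1$ does not tend to zero, and $\mathbb P(\theta>0)>0$.

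Multiply the weights and currents of the array by $\chi\in(0,1)$. The new array has $\rho\ge\chi\,\mathbb Er(\theta)$, and $\rho\to0$ as $\chi\to0$. But

$$D\le\kappa\chi\,\mathbb E\big[|\theta y|\,r(\chi\theta)\big]=O(\chi\sqrt\rho)=O(\rho^{3/2}),$$

which contradicts Proposition 3.

**The case $x>0$.** We first bound $\gamma$ from below. Remove $S$ from a suitable initial segment to obtain an almost closed $B\subset S^c$ with $\#B/N\to x/2$. By (12), some $m'$ has $a(m')=0$ on $S\cup B$. So $\Phi(y_B)\ge\|y_B\|^2$. Lemma 5, with $s=x$, and (14) give

$$\gamma\ge\sqrt{x/2}-Cx^{3/4}L_x-o(1)\ge\sqrt x/2.\tag{18}$$

Define the susceptibility $\chi=\gamma/\|u\|$. By (17) and (18) it has a finite positive limit. Put

$$U=\chi u,\qquad r=r(\chi\theta),\qquad\rho_1=\lim\|r\|_1,\qquad\varphi=U-\xi.$$

Then $\|U\|=\gamma$, and

$$a=\frac{y+\varphi}{1+\chi\theta},\qquad U=r\,(y-\xi+U).\tag{19}$$

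Take $s\in(\rho_1,2\bar\alpha]$ and write $L=L_s$. For large $N$ we have $\|r\|^2\le\|r\|_1\le s$. Lemma 5(a) and (17) give $\langle r,|y|\rangle\le CLs$ and $\langle r,|\xi|\rangle\le\gamma\sqrt s+CLs$. By (19), $\|U\|_1\le2\gamma\sqrt s+CLs$.

Since $\langle U,a\rangle\ge0$, (17) also gives $\Phi(U)\le\langle U,y\rangle+o(1)$. Therefore

$$\gamma^2\le\Phi(U)+C[U]_s\le C[U]_s+o(1)\le CL\gamma\sqrt s+CL^2s.$$

It follows that

$$\gamma\le CL\sqrt s,\qquad[U]_s\le CL^2s.\tag{20}$$

As $L\sqrt s\le Cs^{1/4}$, (18) shows that $\rho_1\ge cx^2$. We now fix $s=2\rho_1$, so that $L^2\le C\log(1/x)$.

Let $v=-r\operatorname{sgn}\varphi$ and $t=\sqrt d$; note that $\gamma\le d\le2$. By (17), Lemma 5(a) and (20),

$$\begin{aligned}t\langle v,\xi\rangle&\le\Phi(U+tv)-\Phi(U)+o(1)\\&\le\gamma\big(\|U+tv\|-\gamma\big)+CdL^2s+o(1)\\&\le t\langle v,U\rangle+\tfrac12t^2s+CdL^2s+o(1).\end{aligned}$$

The last line uses $2\gamma\|U+tv\|\le\gamma^2+\|U+tv\|^2$. Since $\langle v,\xi-U\rangle=\langle r,|\varphi|\rangle$, we conclude from (14) that

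$$\limsup\,\langle r,|\varphi|\rangle\le Cx^{1/8}\log(1/x)\,\rho_1.$$

Multiply the weights and currents of the array by $\lim\chi$. It then has $\rho=\rho_1/(\alpha-\beta)\ge cx^2$. By (19) its defect is at most $\kappa r|\varphi|$, so $D\le C\kappa\rho\,x^{1/8}\log(1/x)$. Proposition 3 now requires $x^{1/8}\log^{10}(1/x)\ge c$, which is false for small $x_0$.

### 5.4. Conclusion

Choose $\delta_0$ so that section 5.2 gives $x\le x_0$. Section 5.3 then gives $\Delta=0$, and section 5.2 in turn gives $x=0$.

By section 5.1, $W(m)$, $W(m^0)$ and $d$ all tend to zero. So $\|a_{S^c}-y\|\to0$, and Lemma 5(b) gives the law of $a$ outside $S$. Finally $\sum_\lambda\theta_\lambda\ge n^2(\alpha_c-o(1))N$. Hence $\pi(S^c)\le C/n$ and $H=N\Delta_N/\sum_\lambda\theta_\lambda\to0$.

Every subsequence has a further subsequence with these properties, which proves Proposition 7. ∎

## 6. Proof of Theorem 1

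### 6.1. Application to stationary states

In any stationary state $\pi a\ne0$. Indeed, almost surely no pair $(\lambda,s)$ gives $A=0$, so a history with $a_\lambda=0$ leads to both of its children with positive probability. If $\pi a=0$, the support of $\pi$ would thus be the whole graph, and $a=0$. This contradicts (8) and (9), since $\alpha>\alpha_c$. We may therefore put $\theta=\pi/\|\pi a\|$, and (A1) holds.

By Lemma 6 and the Berry–Esseen theorem,

$$e_\lambda=\operatorname{Erf}\Big[a_\lambda\big/\sqrt{2(v_\lambda+\tau^2)}\Big]+o(1),\tag{21}$$

uniformly wherever $v_\lambda+\tau^2$ is bounded away from zero. So a sequence of stationary states is admissible provided $V=\tau^2+1-\lim Q(m)\ge v_0$.

If in addition $\Delta\le\delta_0V$, the sequence is critical. Proposition 7 supplies everything except the volatility, which we obtain as follows. Since $1-Q(m)\to2v_0$, equation (21) holds at every history. So $\sum_\lambda\pi_\lambda|e_\lambda|\le C\sqrt H+o(1)\to0$.

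Thus $k$ steps of the unbiased walk change $\pi$ by $o(1)$ in total variation, for each fixed $k$. After these steps all probabilities are at most $2^{-k}$. Hence $\max_\lambda\pi_\lambda\to0$, and Lemma 6 gives $\sum_\lambda\pi_\lambda v_\lambda\to1-Q_c$.

### 6.2. All states are critical: part (ii)

Applying (12) to the set of all histories gives $\Delta\le C\varepsilon_0(1+\tau^2)$. If $\tau\ge1$, then $V\ge(1+\tau^2)/2$, and section 6.1 applies for small $\varepsilon_0$.

If $\tau<1$, it suffices to show that $1-Q(m)\ge v_0$ for large $N$. Put $T=\{\theta>1\}$, so that $\|a_T\|^2\le\Delta_N$ and $\|u_{T^c}\|^2\le\Delta_N$. Fix a small $s>0$. If $\#T^c\ge sp$, then (11), applied to $u_T/\|u_T\|$, and (13) give

$$-C\sqrt{\Delta_N}\le R_c\big[(1-c_s)\sqrt\alpha-\sqrt{\alpha_c}\big].$$

This is false when $\varepsilon_0$ is small in terms of $s$. So $T$ omits at most $sp$ histories, and is $2s$-closed. Now (8) and (9) give

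$$W(m)^2\le C\big(\sqrt{\Delta_N}+s+\varepsilon\big)+o(1),$$

where $\varepsilon$ can be made arbitrarily small by decreasing $s$. Choosing $s$ and then $\varepsilon_0$ small yields $|Q(m)-Q_c|\le v_0$, as required. ∎

### 6.3. Existence: part (i)

We deform the problem into one in which the agents ignore all but slightly more than $\alpha_cN$ histories.

Put $\delta_1=\delta_0v_0$, and choose $\alpha^*\in(\alpha_c,\alpha)$ with $R_c(\sqrt{\alpha^*}-\sqrt{\alpha_c})<\delta_1/2$. Let $S^*$ be an initial segment with $\#S^*/N\to\alpha^*$. For $t\in[0,1]$, let $f^t$ equal $1$ on $S^*$ and $t$ elsewhere.

We also regularize the history process. Replace $\tau^2$ by $\tau^2+(v_0-1+Q(m))_+$, and multiply the resulting $e_\lambda(m)$ by $1-1/l$, where $l\ge N$. The chain is now irreducible and depends continuously on $m$. Its invariant law $\pi^l(m)$ is therefore positive and continuous. Consider the continuous family of maps

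$$m\ \mapsto\ \operatorname{Proj}_{[-1,1]^N}\big[m-X^T\big(f^t\,\pi^l(m)\,a(m)\big)\big],\qquad0\le t\le1.$$

By (8) and (9), $a(m)$ never vanishes identically on $S^*$. So $\theta=f^t\pi^l/\|f^t\pi^la\|$ and $\Delta_N$ are continuous functions of $(t,m)$.

Every sequence of fixed points, with arbitrary $t$ and $l\geq N$, is admissible along a subsequence. The fixed point equation is the optimality condition in (A1). Condition (A2) follows from (21) and Lemma 6, because multiplication by $f^t$ violates (1) only along the boundary of $S^*$.

Proposition 7 thus shows that, for large $N$, no fixed point has $\Delta_N\in[\delta_1/2,\delta_1]$. At $t=0$, all fixed points have $\Delta_N<\delta_1/2$, by (12).

Browder's theorem [12] states that a continuous family of self-maps of a compact convex set in $\mathbb R^N$, indexed by $[0,1]$, has a connected set of fixed points $(t,m)$ meeting both $t=0$ and $t=1$. Along this set $\Delta_N$ cannot cross the forbidden interval. So there is a fixed point at $t=1$ with $\Delta_N<\delta_1/2$.

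By Proposition 7 these fixed points have $1-Q(m)\to2v_0$, uniformly in $l$. For large $N$ the added noise is therefore absent. Now let $l\to\infty$ at fixed $N$. Any limit point $(m,\pi)$ is a stationary state of the original game, with $1-Q(m)\ge v_0$. Since $\pi a\neq0$, it also has $\Delta_N\le\delta_1/2$ by continuity. By section 6.1 these states form a critical sequence. ∎

## 7. Discussion

We have shown that, in the slow learning Gaussian MG with real histories, any non-zero constant external bid produces critical stationary states at every $\alpha>\alpha_c$. A bid of this size amounts to $O(\sqrt N)$ traders who always take the same side.

The mechanism is absent with fake histories. Predictable bids inherit the sign of $h$ on average, whereas a flow with finite weights cannot carry a net sign bias. The weights therefore separate into diverging and vanishing ones, and the histories of diverging weight are exactly as many as the agents can arbitrage.

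In these states any limiting frequency distribution $\varrho(f)$ has an atom at zero of weight at least $1-\alpha_c/\alpha$. If $h\to0$ after $N\to\infty$, then $\alpha_c\to0.3374$ and $Q_c\to0.772$. The volatility, in the units of [7], tends to $(1-Q_c)/2\approx0.114$ for every $\alpha$ above the transition. These states thus do not approach the predictable solution described in [6, 7] for $h=0$.

Three questions remain open.

- For strictly real histories and $\alpha$ well above $\alpha_c$, we have excluded the usual ergodic solution, but not other non-critical states with $\Delta$ bounded away from zero or with nearly all agents frozen.
- We have not proved that the learning dynamics converges to a stationary state.
- We have no rate of convergence. The martingale in Lemma 2 suggests a crossover at $|h|\sqrt M\approx1$, in which case a small bias would be hard to detect in simulations.

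## Appendix. Proofs of the Gaussian estimates

All failure probabilities below are summable in $M$, so the almost sure statements follow from the Borel–Cantelli lemma. It suffices to treat countably many values of the parameters.

**Proof of Lemma 4.** We use Gordon's inequality in the form given in [13]; its use for feasibility thresholds follows Stojnic [14]. For standard Gaussian $G,\mathbf g,\mathbf g'$, compact index sets, continuous $\psi$ and Euclidean norms $|\cdot|_2$,

$$\mathbb P\Big(\min_v\max_u\{u^TGv+\psi(v,u)\}<t\Big)\le2\,\mathbb P\Big(\min_v\max_u\{|v|_2\,\mathbf g\cdot u+|u|_2\,\mathbf g'\cdot v+\psi(v,u)\}\le t\Big).$$

We apply it conditionally on $\omega$, for fixed $S_j,t_j,h_j,\nu$.

For (9), minimize over $m$ and maximize over $u$ supported on $\bigcup S_j$ with $\|u_{S_j}\|=t_j$. Include the $m$-dependent right-hand side of (9) in $\psi$. The comparison process replaces $\sum_jt_j\|a_{S_j}(m)\|$ by

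$$\sum_jt_j\big\|(b+\sqrt{Q(m)}\,\mathbf g)_{S_j}\big\|+\langle\mathbf g',m\rangle\ \ge\ R(m)\sum_jt_j\sqrt{\beta_j}-\Gamma(m)-o(1).$$

The inequality holds in probability by the law of large numbers. It is uniform in $m$, with a rate independent of the fixed sets.

For (10), minimize the right-hand side minus the left-hand side over $u$, writing $\|X^Tu\|_1=\max_m\langle u,Xm\rangle$. In the comparison process choose $m$ ordered like the Gaussian vector which multiplies it, with empirical law tending to $\nu$. The left-hand side of (10) is then replaced by at most

$$\sum_j\big\langle h_j+\omega+\sqrt{Q(\nu)}\,\mathbf g,\,u_{S_j}\big\rangle-\Gamma(\nu)+o(1),$$

and Cauchy–Schwarz on each $S_j$ gives the bound.

For (11) do the same with $\nu=\nu_*$. Deleting the $sp$ entries of smallest modulus from $b+\sqrt{Q_c}\,\mathbf g$ reduces its norm by a fraction which converges to a positive constant. We take $c_s$ to be half that constant.

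This bounds the medians of the three optimization problems. Each is a $\sqrt{2/N}$-Lipschitz function of $(\omega,\sqrt NX)$, so a deviation $\varepsilon$ has probability at most $e^{-N\varepsilon^2/4}$. For small $\delta$ this outweighs the number of families of $\delta$-closed sets. Finite nets in $(t_j)$ and $\nu$, with continuity, complete the proof. ∎

**Proof of Lemma 5.** Fix $(S,n)$ and condition on the rows of $(b,X)$ in $S$. This fixes $K$, $m^0$, $d$ and $\gamma$. The other rows remain independent, and the $y_\lambda$ are independent $\mathcal N(h,1+Q(m^0))$ variables.

The two-sided Chevet inequality [15, section 11.2] states, for bounded sets $T$ and $T'$, that

$$\mathbb E\sup_{v\in T}\Big|\sup_{v'\in T'}v^TGv'-|v|_2\,\mathbb E\sup_{v'\in T'}\mathbf g\cdot v'\Big|\le C\sup_{v'\in T'}|v'|_2\ \mathbb E\sup_{v\in T}|\mathbf g\cdot v|.$$

Take $T'=m^0-K$ and $T=\{v:\|v\|\le1,\ \|v\|_1\le\sqrt s\}$. Separating the $sN$ largest entries of $\mathbf g$ gives $\mathbb E\sup_T|\langle\mathbf g,v\rangle|\le C\sqrt sL_s$. Hence

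$$\mathbb E\sup_T\big|\Phi(v)-\gamma\|v\|\big|\le Cd\sqrt sL_s.$$

This supremum is $d/\sqrt N$-Lipschitz in $\sqrt NX$, so it exceeds twice the bound with probability at most $e^{-csN}$. The same argument bounds $\sup_T|\langle v,y\rangle|$ by $C\sqrt sL_s$. Part (a) follows by homogeneity.

For (b), average a bounded test function over the copies of $\mathcal B_k$ in $S^c$ which have distinct vertices. Each $y_\lambda$ enters at most $k+1$ terms. By the bounded differences inequality, any fixed deviation has exponentially small probability. The same is true in (c), for fixed $B$, by Chernoff's bound.

In each case a union bound over $n\le N$ and over $\delta$-closed $S$ and $B$, with $\delta$ small, completes the proof. ∎

**Proof of Lemma 6.** The first claim is a Gaussian tail bound.

For the second, fix $n_0$ rows and a vector $t\in\{0,1\}^N$. By Bernstein's inequality, the sum of $t_i(X_{\lambda i}^2-1/N)$ over these rows and all $i$ exceeds $n_0\varepsilon$ in modulus with probability at most $2e^{-c\varepsilon^2n_0N}$, for $\varepsilon\le1$. For large $n_0$ this outweighs the $2^Np^{n_0}$ choices. By convexity the bound extends to $t_i=1-m_i^2$. So fewer than $n_0$ rows deviate by more than $\varepsilon$ in each direction.

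Finally, for small $c$, Chernoff's bound shows that every row has at most $v_0N/2$ entries with $NX_{\lambda i}^2<c$. Then $1-Q(m)\ge v_0$ implies $v_\lambda(m)\ge cv_0/2$. ∎
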